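# The acceptance-complement method when only the distribution function is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** The acceptance-complement method removes the loop from the rejection method. We show that it can also replace numerical inversion, with no loop and no error. Assume exact real arithmetic, and let a log-concave law on $\mathbb R$ be given by a black box for its distribution function and two points of its interquartile range. After a set-up of bounded size, we generate an infinite sequence of independent variates with exactly this law, each in uniformly bounded time. Every variate costs at most two evaluations of the distribution function, except for at most one variate in the entire sequence, which may cost three. This is optimal: for every $n$, and after any finite deterministic set-up, $n$ variates require $2n+1$ evaluations in the worst case. For laws on $[0,1]^d$ with a known positive lower bound on the density and a known bound on the derivatives of order $d+1$ of the distribution function, the optimal count after set-up is $(d+1)n+1$.

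**Keywords.** Random variate generation, acceptance-complement method, inversion method, log-concave distributions, black-box algorithms, lower bounds.

## 1. The acceptance-complement method without the density

Let $f$ and $q$ be densities, and let $r\ge 0$ have positive integral and satisfy $r\le f\le r+q$. The acceptance-complement method of Kronmal and Peterson [10] draws $Y$ from $q$ and returns it with probability
$$a(Y)=\frac{f(Y)-r(Y)}{q(Y)}.$$
Otherwise it returns a variate with density proportional to $r$. The output has density $f$, and nothing is ever repeated. Devroye [4] showed that one such algorithm serves all log-concave densities with a known mode. It stores a table of $15$ values of $f$ and then needs at most one more value per variate.

Suppose now that the black box computes the distribution function $F$, and that $f$ is not available. Is there still an exact generator with bounded execution time? If so, how many values of $F$ does it need?

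The standard tools do not answer these questions.

- (i) Numerical inversion solves $F(X)=U$ by iteration or interpolation. Any fixed number of steps leaves an error [3, Section II.2], [9].
- (ii) The inversion-rejection method is exact, but it needs both $F$ and $f$, and its running time is unbounded [3, Section VII.4].
- (iii) Difference quotients with known error bounds can be refined until an acceptance test is decided. This is the series method [3, Section IV.5], used in this way by Devroye, Fill and Neininger [5]. It is exact, but the number of refinements is unbounded.

In this paper, we give a universal loopless generator for log-concave laws that calls only $F$ (Theorem 1). It needs two points of the interquartile range in place of the mode. After the set-up, its first $n$ variates cost at most
$$2n+1$$
evaluations, simultaneously for all $n$. No algorithm achieves $2n$ for any $n$, even for smooth log-concave laws that are arbitrarily close to the normal law (Theorem 2). For smooth distribution functions on $[0,1]^d$ with densities bounded away from zero, the answer is $(d+1)n+1$ (Theorem 3). By comparison, the usual finite difference for a single density value takes $2^d$ evaluations and is not exact. We know of no earlier exact generator for the log-concave family that uses a bounded number of values of $F$, and of no earlier lower bound of this kind.

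Two ingredients are borrowed. First, an acceptance probability may be replaced by an unbiased estimate with values in $[0,1]$. Greaves [8] used this in the acceptance-complement method to avoid normalizing constants. Second, a limit can be estimated without bias by randomizing a telescoping series (McLeish [12], Rhee and Glynn [13]). Chen [1] and Ma and Huang [11] applied such debiasing to finite differences. We telescope the *joint law of all the variates*, so that one extra evaluation corrects the whole sequence.

As in [3, 4], we have a source of independent uniform $[0,1]$ variates, and arithmetic, comparisons, rounding and the standard functions are exact and take unit time. A *set-up* is a deterministic procedure that makes finitely many evaluations and stores a table. All evaluation counts are worst-case counts.

## 2. The extrapolated acceptance-complement method

Let $f$ be a density on $\mathbb R^d$. We require the following.

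- (i) We have generators for a density $q$ and for the density proportional to a function $r\ge0$ with $\int r>0$.
- (ii) There is a function $a(y,S)$, where $S$ is an optional auxiliary random variable, such that $q(y)\,\mathbb E\{a(y,S)\}=f(y)-r(y)$ for almost every $y$.
- (iii) We can compute approximations $a_1,a_2,\ldots$ such that, almost surely at $(Y,S)$ when $Y$ has density $q$ and is independent of $S$,
$$|a_m-a|\le \frac{\min(a,1-a)}{9m^4},\qquad m\ge1. \tag{1}$$

The function $a$ itself is never computed.

> **Algorithm 1.** The extrapolated acceptance-complement method
>
> *Once, before the first variate:* let $U$ be uniform on $[0,1]$ and set $T\leftarrow\lfloor 1/U\rfloor$.
>
> *To generate the $i$-th variate, $i\ge1$:*
>
> 1. $m\leftarrow\max\left(i,\left\lceil\sqrt{\max(T-i,0)}\,\right\rceil\right)$
> 2. generate $Y$ with density $q$, a copy of $S$, and $V$ uniform on $[0,1]$, independently
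> 3. **if** $m^2+i=T$ **then** $A\leftarrow a_m(Y,S)+T^2\big(a_{m+1}(Y,S)-a_m(Y,S)\big)$
> 4. **else** $A\leftarrow a_m(Y,S)$
> 5. **if** $V\le A$ **then** return $X_i\leftarrow Y$
> 6. **else** return $X_i$ with density proportional to $r$

**Lemma 1.** *Under (i)–(iii), the variates $X_1,X_2,\ldots$ are independent and have density $f$. The condition in line 3 holds for at most one index $i$.*

The proof is in the appendix. Conditionally on $T$, the variates generally have the wrong law. Averaging over $T$ removes the error from all joint distributions at once.

Suppose that $a_m$ costs $c$ evaluations and the pair $(a_m,a_{m+1})$ costs $c+1$. By Lemma 1, the first $n$ variates then cost at most $cn+1$ evaluations. The design problem is thus to find approximations that satisfy (1) and share all but one of their evaluation points with their successors.

## 3. Example: Lipschitz densities on the unit interval

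Consider the densities on $[0,1]$ with $3/4\le f\le5/4$ and Lipschitz constant at most a known $L\ge1$. On $[0,1]$, take $q=1$ and $r=1/2$, so that $a=f-1/2\in[1/4,3/4]$. Set
$$a_m(y)=\frac{F(y+h_m)-F(y)}{h_m}-\frac12,\qquad h_m=\frac{1-y}{18Lm^4}.$$
Then $|a_m-a|\le Lh_m/2\le1/(36m^4)$, which implies (1). Consecutive approximations share the value $F(y)$. Hence $n$ exact variates cost at most $2n+1$ evaluations, with no set-up. Theorem 2 shows that this cannot be improved.

## 4. A universal generator for log-concave distribution functions

Log-concave densities have no common modulus of continuity, even after scaling. They may drop steeply, or jump to zero, at unknown places. We handle this by letting the value $F(Y)$ determine the step of the difference quotient.

**Theorem 1.** *Let $F$ have a log-concave density on $\mathbb R$. Assume that we have a black box for $F$ and one of the following:*

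- *(a) two points $x_1<x_2$ with $F(x_1),F(x_2)\in[1/4,3/4]$;*
- *(b) a mode and the maximal value of the density.*

*After a set-up with at most $305$ evaluations, Algorithm 1 generates an infinite i.i.d. sequence with distribution function $F$. The time per variate is bounded by a universal constant. Every variate costs at most two evaluations, except for at most one, which costs at most three.*

*Proof.* Let $f$ be the upper semicontinuous version of the density, let $x^*$ be a mode, and put $M=f(x^*)$ and $w=\min(F,1-F)$. We use three known inequalities. The first is from [2]:
$$f(x)\le M\min\left(1,e^{1-M|x-x^*|}\right). \tag{2}$$
The other two hold wherever $w(x)>0$, for either one-sided derivative (compare [6]):
$$f(x)\ge Mw(x),\qquad |(\log f)'(x)|\le \frac{M}{w(x)}. \tag{3}$$
Indeed, for $x\ge x^*$, log-concavity gives
$$\frac{1-F(x)}{f(x)}=\int_0^\infty\frac{f(x+t)}{f(x)}\,dt\le\int_0^\infty\frac{f(x^*+t)}{M}\,dt\le\frac1M .$$
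If $\log f$ has slope $-\lambda<0$ at $x$, then $f(x+t)\le Me^{-\lambda t}$ for $t\ge0$, so $1-F(x)\le M/\lambda$. The remaining cases of (3) follow by reflection.

*Scaling.* In case (a), let $s=(F(x_2)-F(x_1))/(x_2-x_1)$. By (3), $M/4\le f\le M$ on $[x_1,x_2]$, so $M/4\le s\le M$. We work with $s(X-x_1)$ in place of $X$. In case (b), we work with $M(X-x^*)$. In both cases, we may therefore assume that
$$1\le M\le4,\qquad f(0)\ge M/4 .$$
Applying (2) at $0$ gives $e^{M|x^*|}\le4e$. Thus every mode lies in $(-2.4,\,2.4)$, and
$$f(x)\le4e^2Me^{-M|x|}\le30e^{-|x|},\qquad |x|\ge1. \tag{4}$$

*The table.* Let $\Delta=1/25$, and evaluate $F$ at the $303$ points $j\Delta$, $|j|\le151$. This gives the mean $c_j$ of $f$ over each cell $C_j=[j\Delta,(j+1)\Delta)$, $-151\le j\le150$. Let $J$ maximize $c_j$. By (4), $c_J>0$.

Some mode lies in $[(J-1)\Delta,(J+2)\Delta]$. To see this, suppose that $x^*<(J-1)\Delta$. Then $C_{J-1}$ is in the table and $f$ is nonincreasing on $C_{J-1}\cup C_J$. As $c_{J-1}\le c_J$, the density is a positive constant on the interior of this union. By log-concavity, that constant is $M$. The case $x^*>(J+2)\Delta$ is symmetric. In particular, the cells $C_{J-3},\ldots,C_{J+3}$ lie in $[-6,6)$.

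On each cell $C_j\subset[-6,6)$, define
$$f_-=\begin{cases}c_{j-1}& j<J,\\ 0& j=J,\\ c_{j+1}& j>J,\end{cases}\qquad\qquad
f_+=\begin{cases}c_{j+1}& j\le J-3,\\ 4& |j-J|\le2,\\ c_{j-1}& j\ge J+3.\end{cases}$$
Outside $[-6,6)$, set $f_-=0$ and $f_+(x)=30e^{-|x|}$.

We have $f_-\le f\le f_+$. On $C_{J\pm1}$, unimodality gives $f\ge\min(c_{J\pm2},c_J)=c_{J\pm2}$. All other cases follow from (4), from $M\le4$, or from monotonicity on either side of the three central cells.

Each $c_j$ that occurs in $f_+$ also occurs in $f_-$, and each occurs once. Hence
$$\int(f_+-f_-)\le20\Delta+60e^{-6}<0.95 .$$
Since $\int f_+\ge1$, this also shows that $\int f_->0$. Set
$$r=0.99f_-,\qquad Q=1.01f_+-r,\qquad q=\frac{Q}{\int Q}.$$
Then $\int Q\le1.01\times0.95+0.02<1$, so $q\ge Q$. Where $q=0$, we have $f=r=0$. Elsewhere, $a=(f-r)/q$ satisfies
$$\min(a,1-a)\ge\frac{f}{100\,q}. \tag{5}$$
Both $q$ and $r/\int r$ are mixtures of a bounded number of uniform and exponential laws. They can be generated in bounded time, for example by Walker's method [15].

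*The approximations.* Evaluate $F(y)$. If $w(y)=0$, set $f_m(y)=0$. This equals $f(y)$ unless $y$ is an endpoint of the support. If $w(y)>0$, set
$$f_m(y)=\frac{F(y+h_m)-F(y)}{h_m},\qquad h_m=\frac{w(y)}{14400\,m^4}.$$
Since $f\le4$, we have $w\ge w(y)/2$ on $[y,y+h_m]$. By (3), $\log f$ differs there from $\log f(y)$ by at most
$$\frac{8h_m}{w(y)}=\frac1{1800\,m^4}.$$
Therefore $|f_m(y)-f(y)|\le f(y)/(900m^4)$. Together with (5), this shows that $a_m=(f_m-r)/q$ satisfies (1).

The value $a_m$ needs at most two evaluations, and the pair $(a_m,a_{m+1})$ needs at most three. Lemma 1 completes the proof. $\square$

**Remark 1.** *Side information.* Some information on location is necessary. Without it, a bounded number of evaluations cannot find the support of the uniform law on $[\theta,\theta+1]$ for all $\theta$. In (a), the two points may be arbitrarily close to each other.

**Remark 2.** *Precision.* We have $m\le\max(i,\lceil\sqrt T\rceil)$, so the steps $h_m$ shrink only polynomially in $i$ and $T$. Still, difference quotients lose digits. Theorem 1 concerns the real-number model, and makes no claim about fixed-precision arithmetic.

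## 5. The extra evaluation cannot be avoided

For the lower bound, a generator may do anything measurable. It has an arbitrary random seed, and each evaluation point, as well as the output, is a Borel function of the seed and the earlier answers.

Call a class $\mathcal F$ of distribution functions on $\mathbb R^d$ *full* if there are $F_0\in\mathcal F$, a nonempty bounded open set $O$, an integer $s$ and a number $\delta>0$ with the following property: $F_0+g\in\mathcal F$ whenever $g$ is infinitely differentiable, has compact support in $O$, and satisfies $\|g\|_{C^s}\le\delta$.

The class of Section 3 is full, with $F_0$ uniform and $s=2$. So is the class of log-concave laws that agree with the standard normal law outside $(1,2)$. Here we take $s=3$, since a small $C^3$ change of $F_0$ on $(1,2)$ keeps $f>0$ and $(\log f)''<0$. All laws in this second class have the same quartiles, mode and maximal density, so the side information of Theorem 1 can be held fixed.

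**Theorem 2.** *Let $\mathcal F$ be a full class on $\mathbb R^d$, and let $n\ge1$. No generator returns $n$ independent variates with distribution function $F$, for every $F\in\mathcal F$, using at most $(d+1)n$ evaluations of $F$. This remains true if a finite deterministic set-up is free.*

The proof hides a small, rapid oscillation behind a random polynomial in each of $n$ regions. Averaging over a random input is a standard route to lower bounds for adaptive algorithms [14]. We need the following change of variables.

**Lemma 2.** *For $1\le t\le N$, let $v_t\in\mathbb R^N$ and $b_t\in\mathbb R$ be Borel functions of $(y_1,\ldots,y_{t-1})$. Assume that the matrix $W(y)$ with rows $v_1,\ldots,v_N$ is invertible for every $y\in\mathbb R^N$. Let $\xi$ have density $p$ on $\mathbb R^N$, and define $y_t=\langle v_t,\xi\rangle+b_t$ recursively. Then $y$ has density*
$$\frac{p\big(W(y)^{-1}(y-b(y))\big)}{|\det W(y)|}.$$

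*Proof.* The claim is invariant under invertible affine changes of $\xi$. Since $v_1$ and $b_1$ are constants, we may assume that $y_1=\xi_1$. This settles $N=1$. For $N>1$, condition on $\xi_1$. The other observations have the same form in dimension $N-1$, and their matrix has determinant $\det W(y)$. Apply the induction hypothesis and multiply by the density of $\xi_1$. $\square$

*Proof of Theorem 2.* Suppose that such a generator exists, and put $k=(d+1)n$. We may assume that it halts after at most $k$ evaluations on every sequence of answers. Run the set-up on $F_0$ and delete its evaluation points from $O$. The set-up then returns the same table for all the laws used below.

*A random law.* Choose nonzero, infinitely differentiable functions $\chi_1,\ldots,\chi_n$ with values in $[0,1]$ and disjoint compact supports $K_1,\ldots,K_n\subset O$. Write $z=z(x)=x_1+\cdots+x_d$. For $0<h\le1$ and $\varepsilon\in\mathbb R^n$, let
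$$F(x)=F_0(x)+\sum_{i=1}^n\chi_i(x)\big(P_i(z)+\varepsilon_i\sin(z/h)\big).$$
Here $P_1,\ldots,P_n$ are independent random polynomials of degree less than $k$. We identify each with its coefficient vector in $\mathbb R^k$, and give it an infinitely differentiable density $p$ with compact support. We choose this support so small that $\|\sum_i\chi_iP_i(z)\|_{C^s}\le\delta/2$. The density $p$ does not depend on $h$. For each $h$, we have $F\in\mathcal F$ for all $\varepsilon$ in a neighborhood of $0$.

Let $\sin^{(d)}$ be the $d$-th derivative of the sine, and define
$$\varphi_i(x)=\mathbb 1_{K_i}(x)\,\sin^{(d)}(z/h),\qquad H_h(\varepsilon)=\mathbb E\Big\{\prod_{i=1}^n\varphi_i(X_i)\Big\}.$$
The expectation is over the seed and the polynomials. We compute
$$D_h=\frac{\partial^nH_h}{\partial\varepsilon_1\cdots\partial\varepsilon_n}(0)$$
in two ways.

*First computation.* Given the polynomials, exactness and independence show that the expected product is $\prod_i\int\varphi_i\,dF$. The $i$-th factor depends only on $P_i$ and $\varepsilon_i$. It is affine in $\varepsilon_i$, with nonrandom slope
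$$\gamma_i(h)=\int\varphi_i\,\partial_1\cdots\partial_d\big(\chi_i\sin(z/h)\big)\,dx
=h^{-d}\int\chi_i\,\big(\sin^{(d)}(z/h)\big)^2dx+O(h^{1-d}).$$
Thus $D_h=\prod_i\gamma_i(h)$. By the Riemann–Lebesgue lemma,
$$\lim_{h\to0}h^{dn}D_h=\prod_{i=1}^n\frac12\int\chi_i>0. \tag{6}$$

*Second computation.* Fix the seed. An evaluation at a point $x$ with $\chi_i(x)>0$ is equivalent to observing
$$P_i(z)+\varepsilon_i\sin(z/h)$$
at the node $z=z(x)$. An evaluation gives no new information if all the $\chi_i$ vanish at $x$, or if the pair $(i,z)$ has occurred before. We omit those evaluations from the record.

When the generator halts, it has used $k_i$ distinct nodes for $P_i$, where $\sum_ik_i\le k$. For each $i$, append to the record the coefficients of $P_i$ of degrees $k_i,\ldots,k-1$. The record is now a vector $y\in\mathbb R^{nk}$ of the form in Lemma 2, with $\xi=(P_1,\ldots,P_n)$. The matrix $W(y)$ is invertible by uniqueness of polynomial interpolation. As functions of $y$, the nodes, the matrix $W$ and the output do not depend on $\varepsilon$ or $h$.

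Put
$$\lambda(dy)=\frac{dy}{|\det W(y)|},\qquad (R_1(y),\ldots,R_n(y))=W(y)^{-1}y .$$
Lemma 2 with $b=0$, applied to arbitrary densities, shows that $(R_1,\ldots,R_n)$ maps $\lambda$ to Lebesgue measure on $\mathbb R^{nk}$.

Let $B_i=B_i(y,h)$ be the polynomial of degree less than $k_i$ that interpolates $\sin(z/h)$ at the nodes of $P_i$, with $B_i=0$ if $k_i=0$. Then $W(y)^{-1}b(y)=(\varepsilon_1B_1,\ldots,\varepsilon_nB_n)$. By Lemma 2,
$$H_h(\varepsilon)=\mathbb E\int\prod_{i=1}^n\Big(\varphi_i(X_i(y))\;p(R_i-\varepsilon_iB_i)\Big)\,\lambda(dy), \tag{7}$$
where the expectation is now over the seed only.

A divided difference of order $j$ of $\sin(z/h)$ is at most $h^{-j}$ in absolute value, and all nodes lie in a bounded interval. Newton's interpolation formula therefore gives
$$|B_i|\le Ch^{1-k_i}, \tag{8}$$
where $C$ does not depend on $h$, $y$ or the seed.

For fixed $h$ and $|\varepsilon|\le1$, the integrand in (7) and its $\varepsilon$-derivatives are thus bounded, and they vanish outside a set of bounded $\lambda$-measure, uniformly in the seed. We may differentiate under the integral. As $|\varphi_i|\le1$,
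$$h^{dn}|D_h|\le\mathbb E\int\Big(h^{dn}\prod_{i=1}^n|B_i|\Big)\prod_{i=1}^n|\nabla p(R_i)|\;\lambda(dy).$$

The last product does not depend on $h$, and its integral is $(\int|\nabla p|)^n<\infty$. By (8), the factor in parentheses is at most
$$C^nh^{(d+1)n-\sum_ik_i}\le C^n .$$
For a fixed seed and a fixed $y$, the nodes of each $P_i$ are fixed and distinct. Since $|\sin|\le1$, each $B_i$ then stays bounded as $h\to0$, and the factor in parentheses tends to $0$. Dominated convergence gives $h^{dn}D_h\to0$, which contradicts (6). $\square$

Theorems 1 and 2 together show that, after set-up, the optimal number of evaluations for $n$ log-concave variates is exactly $2n+1$.

**Remark 3.** *Bounds on the density do not suffice.* Consider all infinitely differentiable densities on $[0,1]$ with $3/4\le f\le5/4$, with no common Lipschitz constant. One value of $f$ yields an exact variate, by the choice of $q$ and $r$ in Section 3. No fixed number $k$ of values of $F$ does.

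To prove this, use the construction above with $n=d=1$, $F_0$ uniform and this value of $k$. Choose $p$ so that $|(\chi_1P_1)'|\le1/16$, and take $\varepsilon=h/8$. For small $h$, all the resulting laws are in the class. Exactness gives
$$H_h(\varepsilon)-H_h(0)=\varepsilon\gamma_1(h)\to\frac1{16}\int\chi_1>0 .$$
By (7), this difference is at most $\mathbb E\int|p(R_1-\varepsilon B_1)-p(R_1)|\,d\lambda$. Both terms in the integrand are probability densities, and $\varepsilon B_1\to0$ pointwise. By Scheffé's lemma, the bound tends to $0$, a contradiction. $\square$

## 6. Extensions

In $\mathbb R^d$, the density is $f=\partial_1\cdots\partial_dF$. The classical polarization identity writes this mixed derivative as an average of derivatives along lines (see [7] for the same idea in automatic differentiation). This allows us to match Theorem 2 in every dimension.

**Theorem 3.** *Fix $d\ge1$, $0<b<1$ and $L>0$. Consider the laws on $[0,1]^d$ whose density is at least $b$ and whose distribution function is of class $C^{d+1}$ on the cube, with all partial derivatives of order $d+1$ bounded by $L$ in absolute value. After a set-up whose size depends only on $d$, $b$ and $L$, Algorithm 1 generates an infinite i.i.d. sequence from any such law in bounded time per variate. The first $n$ variates cost at most $(d+1)n+1$ evaluations of $F$. For each $n$, this count is optimal.*

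*Proof.* The class is full, with $F_0(x)=x_1\cdots x_d$ on the cube and $s=d+1$. Optimality thus follows from Theorem 2.

For the construction, divide $[0,1]^d$ into cubes of side $\Delta$. On each cube, the set-up computes the polynomial $P$ of degree at most $d$ in each variable that interpolates $F$ on a regular grid of $(d+1)^d$ points. On that cube,
$$|\partial^\alpha(F-P)|\le C_dL\Delta^{d+1-|\alpha|},\qquad|\alpha|\le d+1. \tag{9}$$
Indeed, interpolation reproduces the Taylor polynomial of $F$ of degree $d$. The Taylor remainder satisfies a bound of the form (9), and by scaling so does its interpolant.

Let $S$ be uniform on $\{-1,1\}^d$, and put
$$g=\partial_1\cdots\partial_dP,\qquad G(y,S)=\frac{S_1\cdots S_d}{d!}\,(S\cdot\nabla)^d(F-P)(y).$$
When the power is expanded, a term has nonzero mean only if every $S_j$ occurs in $(S\cdot\nabla)^d$ to an odd power. As the total degree is $d$, each must occur exactly once. Hence $\mathbb E\{G(y,S)\}=f(y)-g(y)$.

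Let $\beta=b/10$. By (9) and the bound on $\nabla f$, we can choose $\Delta=\Delta(d,b,L)$ so that $|G|\le\beta$ and $f$ varies by at most $\beta$ on each small cube. Then $|f-g|\le\beta$, and $g$ varies by at most $3\beta$ on each small cube. On the cube with center $c$, set
$$q=1,\qquad r=g(c)-5\beta,\qquad a=g-r+G .$$
We have $r\ge b-6\beta>0$, $\mathbb E\{a(y,S)\}=f(y)-r(y)$, and $\beta\le a\le9\beta\le1-\beta$. Since $r$ is piecewise constant, Walker's method gives a bounded-time generator for it.

Let $\psi(t)=(F-P)(y+tS)$, where $P$ belongs to the small cube containing $y$. By (9), $|\psi^{(d+1)}|\le K=K(d,L)$ as long as $y+tS$ stays in that cube. Let $\rho$ be the smaller of $\beta/(9K)$ and the distance from $y$ to the boundary of that cube. It is positive for almost every $y$. With $t_m=\rho/m^4$, define
$$a_m(y,S)=g(y)-r(y)+S_1\cdots S_d\;\psi[t_m,\ldots,t_{m+d}],$$
where the brackets denote a divided difference. This divided difference equals $\psi^{(d)}(\tau)/d!$ for some $\tau\in[0,t_m]$. Therefore
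$$|a_m-a|\le Kt_m\le\frac{\beta}{9m^4},$$
and (1) holds. The value $a_m$ uses $d+1$ evaluations of $F$, and the pair $(a_m,a_{m+1})$ uses $d+2$. Lemma 1 completes the proof. $\square$

The table in this proof is at least exponentially large in $d$. Only the number of evaluations after the set-up is linear in $d$.

**Remark 4.** *Open problem #1.* With a black box for $f$, the acceptance-complement method extends to unimodal densities with a known mode and tail bounds [4]. Our proof for $F$ uses log-concavity through (3). Does a bounded number of values of $F$ suffice for all monotone densities on $[0,1]$ with $3/4\le f\le5/4$?

**Remark 5.** *Open problem #2.* We have not tried to minimize the table in Theorem 1. If the set-up is counted, the optimal number of evaluations for a single log-concave variate lies between $3$ and $308$. What is it?

## 7. Appendix: Proof of the validity of the extrapolated method

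We prove Lemma 1. When $T=t$, line 1 computes
$$m_i(t)=\min\{m\ge i: m^2+i\ge t\}.$$
Call $i$ *special* for $t$ if $m_i(t)^2+i=t$. In that case, $m=m_i(t)$ satisfies $m^2<t\le m^2+m$. So $m=\lfloor\sqrt t\rfloor$ and $i=t-m^2$, which shows that at most one index is special. Note also that $m_i(t+1)=m_i(t)+1$ if $i$ is special for $t$, and $m_i(t+1)=m_i(t)$ otherwise.

Next, $A\in[0,1]$ almost surely. In line 4, this is immediate from (1). In line 3, we have $T^2\le4m^4$, so
$$|A-a|\le(1+2T^2)\,\frac{\min(a,1-a)}{9m^4}\le\min(a,1-a).$$

Let $\nu_m$ be the law of one output when the acceptance probability is $a_m$. With $\bar a_m(y)=\mathbb E\{a_m(y,S)\}$, its density is
$$q\,\bar a_m+\Big(1-\int q\,\bar a_m\Big)\frac{r}{\int r}. \tag{10}$$
By (ii) and (1), $q\bar a_m\to f-r$ in $L^1$. Since $1-\int(f-r)=\int r$, the laws $\nu_m$ converge in total variation to the law $\nu$ with density $f$.

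Fix $n$, and let
$$\mu_t=\nu_{m_1(t)}\otimes\cdots\otimes\nu_{m_n(t)}.$$
Then $\mu_t\to\nu^{\otimes n}$ as $t\to\infty$. Given $T=t$, the outputs are independent. Since (10) is affine in the acceptance probability, a special variate has conditional law $\nu_m+t^2(\nu_{m+1}-\nu_m)$. Hence the conditional law of $(X_1,\ldots,X_n)$ is
$$\mu_t+t^2(\mu_{t+1}-\mu_t).$$
This also holds when no index $i\le n$ is special, because then $\mu_{t+1}=\mu_t$.

Finally, $\mathbb P\{T=t\}=1/(t(t+1))$ for $t\ge1$. The law of $(X_1,\ldots,X_n)$ is therefore
$$\sum_{t=1}^\infty\frac{\mu_t+t^2(\mu_{t+1}-\mu_t)}{t(t+1)}
=\sum_{t=1}^\infty\Big(\frac{t}{t+1}\,\mu_{t+1}-\frac{t-1}{t}\,\mu_t\Big)
=\lim_{t\to\infty}\frac{t}{t+1}\,\mu_{t+1}=\nu^{\otimes n}.\qquad\square$$
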